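# The minimax bias of loss-based estimators in logistic regression with normal covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** Many robust estimators for logistic regression minimize a monotone loss, weighted according to the Mahalanobis distance of the covariates. We determine how small their maximum bias can be for normal covariates in dimension $p\ge3$, a nonzero slope, and weights based on the true distances. A single contamination of size $\varepsilon$ removes every local minimum near the true parameter, for all non-degenerate losses and weights at once. The minimax bias has order $\min(\sqrt\varepsilon,\varepsilon\sqrt p)$, and for small $\varepsilon$ the weighted Bianco–Yohai estimator attains this order. For a zero intercept and $\varepsilon$ bounded away from breakdown, we find the minimax angular bias up to $O(p^{-1/2})$; no weights are needed to reach it. When the normal law of the covariates is known, a different weighting step gives bias $O(\varepsilon)$ for small $\varepsilon$, uniformly in $p$. These weights can be computed in polynomial time.

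**Keywords:** Logistic Regression, Maximum Bias, Leverage Points, Loss Function, Robust Estimation.

**AMS subject classification:** 62F35, 62J12.

## 1 Introduction

Consider a binary response $Y$ and a covariate $X\in\mathbb R^p$ related by
$$P(Y=1\mid X=x)=F(\alpha_0+\beta_0^tx),\qquad F(s)=1/(1+e^{-s}).$$
Write $\gamma=(\alpha,\beta^t)^t$, $Z=(1,X^t)^t$ and $R=\|\beta_0\|$, and assume $R>0$. The covariates are normal and standardized to $N(0,I_p)$, so that $\|x\|$ is the Mahalanobis distance of $x$. Let $H_0$ be the law of $(X,Y)$. Estimators will be evaluated at the distributions
$$H=(1-\varepsilon)H_0+\varepsilon Q,\qquad 0<\varepsilon\le 1/2, \tag{1.1}$$
where $Q$ is arbitrary. We put $\eta=\varepsilon/(1-\varepsilon)$.

The estimators of interest minimize
$$S(\gamma)=E_H\,\varphi(Z^t\gamma;Y,\|X\|). \tag{1.2}$$
Here a *loss* is any Borel function $\varphi(s;y,r)$ that is non-decreasing in the score $s$ for $y=0$ and non-increasing for $y=1$. The third argument allows for leverage weights, and even for a different loss at each distance.

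Monotonicity is automatic for losses that are Fisher-consistent conditionally on $x$. Indeed, for $s<s'$ the mean of $\varphi(s';Y,r)-\varphi(s;Y,r)$ is affine in the success probability, nonnegative at $F(s)$ and nonpositive at $F(s')$. It is therefore nonnegative at $0$ and nonpositive at $1$.

Maximum likelihood (ML) and its distance-weighted versions (Carroll and Pederson 1993) are of the form (1.2). So is the estimator of Bianco and Yohai (1996), denoted BY. Croux and Haesbroeck (2003) proposed a version $\varphi_{BY}$ of its loss, designed so that the estimator exists whenever ML does. We only use the following properties. The loss is bounded, $\varphi_{BY}(s;1)=\varphi_{BY}(-s;0)$, $\varphi_{BY}(-\infty;0)=0$, and
$$\frac{\partial}{\partial s}\varphi_{BY}(s;y)=g(s)\{F(s)-y\},\qquad g\text{ continuous},\quad 0<g\le1. \tag{1.3}$$
The ML loss satisfies (1.3) with $g=1$.

Croux and Haesbroeck noticed that leverage points close to the separating hyperplane keep a large influence on BY. They therefore rejected the observations whose squared robust distance exceeds $\chi^2_{p,0.975}$, which gives the weighted estimator WBY. This raises two questions. How much bias could be removed by a better loss? And how much can the weights contribute?

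For linear regression, Martin, Yohai and Zamar (1989) solved the minimax bias problem separately for scale-minimizing estimators and for monotone estimators with leverage weights. Yohai and Zamar (1993) used the stochastic ordering of residuals to treat a whole class of unweighted estimators, and we borrow this idea. Mathieu (2022) gives a lower bound of order $\varepsilon\sqrt p$ for monotone M-estimators of location. These results do not cover a bounded loss combined with leverage weights, nor the local minima that algorithms return.

This paper answers both questions for the class (1.2), and then shows how to escape its limitations. Section 2 constructs one contamination that defeats all losses and weights. Section 3 derives the minimax bias. Section 4 treats estimated distances and introduces a weighting step with bias of order $\varepsilon$. Section 5 gives an algorithm and a finite-sample bound. All proofs are in the Appendix.

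Positive constants $c,C,\varepsilon_0$ may change from line to line. They may depend on $\alpha_0$, $R$, the tuning constant of $\varphi_{BY}$, and a fixed angle $b_0\in(0,\pi/2)$. They never depend on $p$, and outside the proof of Proposition 1 they do not depend on $\varepsilon$ or $Q$.

## 2 A contamination that defeats every loss function

Let $a(\beta)\in[0,\pi]$ be the angle between $\beta\ne0$ and $\beta_0$. A loss is *non-degenerate* at $\gamma$ if, for some $y$ and all $r$ in a set of positive Lebesgue measure, $\varphi(\cdot\,;y,r)$ is not constant on $]\alpha-r\|\beta\|,\alpha+r\|\beta\|[$. This only excludes losses that are flat over the attainable scores.

We call $\gamma$ a *loss-based fit* at $H$ if there is a loss, non-degenerate at $\gamma$, for which the function $\beta'\mapsto S(\alpha,\beta')$ on the sphere $\|\beta'\|=\|\beta\|$ is finite near $\beta$ and has a local minimum at $\beta$. Global and local minima of (1.2) are included, with or without a ridge penalty. The loss may be chosen after seeing $H$.

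With $W$ standard normal, define
$$\Delta(b)=\sqrt{2/\pi}\;R\int_0^b\sin a\;E\,F'(RW\sin a)\,da,\qquad 0\le b\le\pi/2. \tag{2.1}$$
When $\alpha_0=0$, this is the increase in the misclassification probability caused by turning the true hyperplane through the angle $b$.

**Theorem 1.** *There is a constant $C$ with the following property. Let $p\ge3$ and $0<b\le b_0$, and suppose that either*
$$\eta\ge \frac{Rb^2}{10}+\frac{Cb}{\sqrt p},\qquad\text{or}\qquad \alpha_0=0\ \text{ and }\ \eta\ge\Delta(b)+\frac{Cb}{\sqrt p}. \tag{2.2}$$
*Then there is a distribution $H$ of the form (1.1) at which no $\gamma$ with $a(\beta)<b$ is a loss-based fit.*

*More precisely, if $a(\beta)<b$, there are vectors $\beta'$ of the same norm, arbitrarily close to $\beta$, such that*
$$H\big((2y-1)X^t\beta'>t\,\big|\,Y=y,\|X\|=r\big)>H\big((2y-1)X^t\beta>t\,\big|\,Y=y,\|X\|=r\big) \tag{2.3}$$
*for both values of $y$, almost all $r>0$, and all $|t|<r\|\beta\|$.*

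Inequality (2.3) says that a small rotation improves the whole distribution of the scores, in each group and at each distance. Hence neither a data-driven tuning constant nor a perfect starting value can produce a local minimum within the angle $b$.

The construction uses the points singled out by Croux and Haesbroeck. Suppose the fitted direction turns away from $\beta_0$ in a fixed plane. Good observations then cross each score level in the wrong direction, and up to the angle $b$ their mass is of order $b^2$. An outlier lying in this plane, at the ordinary distance $\sqrt p$, crosses the bulk of the scores within an angle of order $p^{-1/2}$.

We arrange such outliers along an arc. At each angle and each level, those crossing in the right direction then outnumber the good observations crossing in the wrong one. The mass needed is of order $b^2+b/\sqrt p$. This is done at every distance separately, so weights cannot undo it.

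## 3 Minimax bias

An estimator $T$ is *loss-based* if $T(H)$ is a loss-based fit whenever it exists and has a nonzero slope. Its maximum angular bias is the supremum of $a(\beta)$ over the distributions (1.1), where $\beta$ is the slope of $T(H)$. Non-existence and a zero slope count as the angle $\pi$. Let $B_p(\varepsilon)$ be the infimum of this bias over all loss-based estimators.

**Theorem 2.** *Let $p\ge3$.*

*(a) For $\varepsilon\le\varepsilon_0$,*
$$c\min(\sqrt\varepsilon,\varepsilon\sqrt p)\le B_p(\varepsilon)\le C\min(\sqrt\varepsilon,\varepsilon\sqrt p).$$
*The upper bound is attained by WBY with the weights $1\{\|x\|^2\le\chi^2_{p,0.975}\}$. This estimator exists at every distribution (1.1) and satisfies $\|T(H)-\gamma_0\|\le C\min(\sqrt\varepsilon,\varepsilon\sqrt p)$.*

*(b) Let $\alpha_0=0$ and $\eta\le\Delta(b_0)$, and define $\theta(\varepsilon)$ by $\Delta(\theta(\varepsilon))=\eta$. Then*
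$$\theta(\varepsilon)-C/\sqrt p\le B_p(\varepsilon)\le\theta(\varepsilon).$$
*The upper bound holds for the unweighted maximum score estimator of Manski (1975), which minimizes $H((2Y-1)Z^t\gamma<0)$ over $\|\gamma\|=1$.*

*(c) If $p\to\infty$ and $\varepsilon p\to0$, with $\alpha_0$ and $R$ fixed, then*
$$B_p(\varepsilon)\sim\frac{\varepsilon\sqrt p}{2R\,E F'(\alpha_0+RW)}.$$
*This is attained by the direction of $E_H[(2Y-1)X/\|X\|]$.*

Since $\|\beta-\beta_0\|\ge R\sin\min(a(\beta),\pi/2)$, part (a) also gives the minimax order of the Euclidean bias. Thus no other loss or weight function improves on WBY with true distances by more than a constant factor.

There is a transition at $\varepsilon\approx1/p$. Below it the bias is linear in $\varepsilon$, as a bounded influence function would suggest. Above it the linear behavior is lost. For $\alpha_0=0$, part (b) gives
$$B_p(\varepsilon)\sim\big(4\sqrt{2\pi}\,\varepsilon/R\big)^{1/2}\qquad\text{as }\varepsilon\to0,\ \varepsilon p\to\infty .$$
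It also shows that distance weights lower the minimax bias by at most $C/\sqrt p$. The estimators in (b) and (c) only estimate a direction, and they serve to show that the lower bounds are sharp.

## 4 The weighting step

In practice the distances are estimated. Croux and Haesbroeck use the Minimum Covariance Determinant (MCD) estimator, which is the mean and covariance of a selected three quarters of the data. In high dimension this does not overcome the bound of Theorem 2(b).

**Proposition 1.** *Let $\alpha_0=0$, and fix $\varepsilon$ and $0<b<\pi/2$ with $\Delta(b)<\eta$. For all sufficiently large $p$ there is a distribution (1.1) with the following property. Let $\mu$ and $\Sigma$ be the mean and covariance of any part of its covariate distribution having mass at least $3/4$, and let $q\ge p$. Then*
$$E_H\big[1\{(X-\mu)^t\Sigma^{-1}(X-\mu)\le q\}\,\varphi_{BY}(Z^t\gamma;Y)\big]$$
*has no global minimum with $\beta=0$ or $a(\beta)\le b$.*

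This covers the MCD with the cutoff $\chi^2_{p,0.975}$, with or without its consistency factor.

For unrestricted estimators, the usual two-point argument only forces a worst-case bias of order $\varepsilon$ (He and Simpson 1993). Minimum distance and projection methods aim at this order (Donoho and Liu 1988; Bergesio and Yohai 2011), but they involve a difficult search over directions. We now show that the order $\varepsilon$ can be reached by changing only the weights.

Let $\mathcal D$ be the set of positive semidefinite $p\times p$ matrices with trace one. For $A\in\mathcal D$ put
$$w_A(x)=\exp(-x^tAx),\qquad \Gamma(A)=E_H\,w_A(X)-\det(I+2A)^{-1/2}. \tag{4.1}$$
The second term of $\Gamma$ is the mean weight under $N(0,I_p)$. A minimizer of $\Gamma$ thus looks for directions in which the data lose more weight than normal data would. The trace constraint keeps $x^tAx$ of order one for good observations, whatever the dimension.

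**Theorem 3.** *Let $p\ge1$ and $\varepsilon\le\varepsilon_0$, and let $H$ be any distribution (1.1). Let $A$ minimize $\Gamma$ on $\mathcal D$, and let $\varphi$ be either $\varphi_{BY}$ or the ML loss. Then $E_H[w_A(X)\varphi(Z^t\gamma;Y)]$ has a minimizer, and every minimizer satisfies $\|\gamma-\gamma_0\|\le C\varepsilon$.*

The weights need no knowledge of $\varepsilon$ and depend on the covariates only. They improve on every loss-based estimator by a factor of order $\min(\varepsilon^{-1/2},\sqrt p)$.

Outlier scores $x^tAx$ with $A\in\mathcal D$ were used by Dong, Hopkins and Li (2019) for mean estimation. Filtering the covariates before a regression fit was studied by Pensia, Jog and Loh (2020). The criterion (4.1) appears to be new.

## 5 Algorithm

Although $\Gamma$ is not convex, an approximate stationary point is enough, as it is for robust mean estimation in Cheng et al. (2020). The procedure is as follows.

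- Discard the observations for which $\|x_i\|^2$ exceeds ten times the sample size. Let $N$ be the number that remain. Put $K=\max(1,\max_i\|x_i\|^4)$ and start from $A=I/p$.
- Compute the largest eigenvalue $\lambda$, with unit eigenvector $v$, of
$$M=\frac1N\sum_{i=1}^Nw_A(x_i)x_ix_i^t-\det(I+2A)^{-1/2}(I+2A)^{-1}.$$
If $\lambda-\operatorname{tr}(AM)>N^{-1/2}$, replace $A$ by $A+(vv^t-A)/(K\sqrt N)$ and repeat this step.
- Return the weighted ML estimator $\hat\gamma$ with weights $w_A(x_i)$.

The second step is the Frank–Wolfe iteration, and the last is a convex problem.

**Theorem 4.** *Let the sample consist of $n\ge3$ independent observations from $H_0$ and $k$ added observations, which may depend on them in any way. The iteration stops after $O((n+k)^3)$ steps. If $t\ge1$, $k\le cn$ and $(p+t)\log^2n\le cn$, then with probability at least $1-Ce^{-t}$ the estimator exists and*
$$\|\hat\gamma-\gamma_0\|\le C\Big(\frac kn+\sqrt{\frac{p+t}n}\Big).$$

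For comparison, the bias bound of Prasad et al. (2020) for logistic regression is proportional to $\sqrt\varepsilon$, under weaker assumptions on the covariates. That of Awasthi et al. (2022) has logarithmic factors in $\varepsilon$, under a stronger form of contamination. Diakonikolas et al. (2023) reach the order $\varepsilon$ for Gaussian means and linear regression.

Some questions remain. We have not found the sharp constant when $\varepsilon p$ stays of order one, nor in the square-root range when $\alpha_0\ne0$. Theorems 3 and 4 use the known normal law of the covariates, and we have not studied the efficiency of the new weights.

## 6 Appendix

Put $e=\beta_0/R$. For $p\ge3$, fix a unit vector $u\perp e$ and let $v_a=e\cos a+u\sin a$. Let $\sigma$ be the uniform probability on the unit sphere, and write
$$\mathcal C(v,\psi)=\{\omega:v^t\omega>\cos\psi\}.$$
Under $\sigma$, the angle to a fixed vector has density $c_p\sin^{p-2}\psi$ on $[0,\pi]$. Define $\kappa(\psi)=c_p\sin^{p-1}\psi/(p-1)$. Let $E_r$ denote expectation over $r\sim\chi_p$. Direct integration gives
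$$\int_{\mathcal C(v,\psi)}\omega\,d\sigma=\kappa(\psi)v,\qquad E_r[r\kappa(\psi)]=\frac{\sin^{p-1}\psi}{\sqrt{2\pi}}. \tag{6.1}$$

We describe an observation by $y$, $r=\|x\|$ and $\omega=(2y-1)x/r$. In these coordinates, $H_0$ gives to $\{y\}\times dr\times d\omega$ the mass $f_{y,r}(\omega)\,\chi_p(dr)\,\sigma(d\omega)$, where
$$f_{y,r}(\omega)=F(\alpha_y+rR\,e^t\omega)$$
and $\alpha_y$ denotes the true intercept multiplied by $2y-1$.

**Lemma 1.** *Let $V$ have density proportional to $(1-v^2)^{(p-2)/2}$ on $[-1,1]$. For $0\le a\le\pi/2$,*
$$D_{y,r}(a,\psi):=-\frac{\partial}{\partial a}\int_{\mathcal C(v_a,\psi)}f_{y,r}\,d\sigma=\kappa(\psi)\,rR\sin a\;EF'\big(\alpha_y+rR(\cos\psi\cos a+V\sin\psi\sin a)\big). \tag{6.2}$$
*If the true intercept is zero, then $D_{y,r}(a,\psi)\le D_{y,r}(a,\pi/2)$, the right-hand side is non-decreasing in $a$, and*
$$\sum_yE_r\int_0^bD_{y,r}(a,\pi/2)\,da=\Delta(b). \tag{6.3}$$

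**Proof of Lemma 1.** Let $\dot v_a$ be the derivative of $v_a$. A boundary point of the cap is $\omega=v_a\cos\psi+\zeta\sin\psi$, with $\zeta\perp v_a$ a unit vector. As $a$ increases, the boundary moves outwards at this point with speed $U=\zeta^t\dot v_a$. Moreover $e^t\omega=\cos\psi\cos a-U\sin\psi\sin a$.

The derivative of the integral is therefore $c_p\sin^{p-2}\psi\;E[Uf_{y,r}(\omega)]$, with $\zeta$ uniform. The density of $U$ is proportional to $(1-u^2)^{(p-4)/2}$, and $EU^2=1/(p-1)$. Integration by parts gives
$$E[Uh(U)]=E\,h'(V)/(p-1) \tag{6.4}$$
for smooth $h$. Since $V$ is symmetric, (6.2) follows.

Now let the intercept be zero. Both $F'$ and the density of $V$ are symmetric and unimodal, so $EF'(m+\lambda V)\le EF'(\lambda V)$ for all $m$. With (6.4), this gives
$$D_{y,r}(a,\psi)\le c_p\sin^{p-2}\psi\;E[UF(rRU\sin\psi\sin a)],$$
with equality at $\psi=\pi/2$. The function $\lambda\mapsto E[UF(\lambda U)]$ is increasing, which proves the two monotonicity claims.

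The left side of (6.3) equals $H_0(v_0^t\omega>0)-H_0(v_b^t\omega>0)$, the increase in the misclassification probability. In the coordinates $v_a^tX$ and $\dot v_a^tX$,
$$-\frac{d}{da}H_0(v_a^t\omega>0)=\frac2{\sqrt{2\pi}}E[WF(RW\sin a)].$$
Gaussian integration by parts now gives (2.1). $\square$

**Proof of Theorem 1.**

*Construction.* For each $(y,r)$, define
$$m_{y,r}(\tau)=\max_{0\le a\le b}D_{y,r}(a,\tau-a)\quad\text{for }b\le\tau\le\pi,$$
and $m_{y,r}=0$ elsewhere. Define also
$$K_r=rR\tan b\,\Big(e^{|\alpha_0|-rR\cos^2b/2}+e^{-p\cos^4b/8}\Big).$$
Let $\nu_{y,r}$ be the sum of two measures on the sphere. The first is the image of $m_{y,r}(\tau)d\tau$ under $\tau\mapsto v_\tau$. The second is $K_r(1+u^t\omega)\sigma(d\omega)$. Let $\nu$ give to $\{y\}\times dr\times d\omega$ the mass $\chi_p(dr)\nu_{y,r}(d\omega)$.

We show below that $\nu$ has mass at most $\eta$. Adding a nonnegative constant to $K_r$ makes the mass equal to $\eta$. Then $H=(1-\varepsilon)(H_0+\nu)$ is of the form (1.1).

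*Improvement by a rotation.* Fix $(y,r)$, drop it from the notation, and let
$$G(v,\psi)=(f\sigma+\nu_{y,r})(\mathcal C(v,\psi)).$$
Let $v=\beta/\|\beta\|$ have angle $a<b$. To obtain (2.3), we find unit vectors $v'$ arbitrarily close to $v$, not depending on $(y,r)$, with $G(v',\psi)>G(v,\psi)$ for all $0<\psi<\pi$.

Suppose first that $v\ne v_a$. Then $a>0$ and $v=e\cos a+\zeta\sin a$, where $\zeta\perp e$ is a unit vector different from $u$. Since $p\ge3$, there are unit vectors $\zeta'\perp e$ arbitrarily close to $\zeta$ with $u^t\zeta'>u^t\zeta$. Take $v'=e\cos a+\zeta'\sin a$. The three parts of $G$ change as follows.

- The contribution of $f\sigma$ is unchanged, by symmetry about $e$.
- The contribution of the arc does not decrease, because $v'^tv_\tau\ge v^tv_\tau$ for $0\le\tau\le\pi$.
- By (6.1), the last contribution increases by $K_r\kappa(\psi)\,u^t(v'-v)>0$.

Suppose next that $v=v_a$. For $a\le b\le\tau\le\pi$, the point $v_\tau$ belongs to $\mathcal C(v_a,\psi)$ exactly when $\tau<a+\psi$. Thus $a\mapsto G(v_a,\psi)$ is absolutely continuous on $[0,b]$, with derivative
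$$-D(a,\psi)+m(a+\psi)+K_r\kappa(\psi)\cos a. \tag{6.5}$$
If $a+\psi\in[b,\pi]$, this is positive by the definition of $m$.

Otherwise $\psi<b$ or $\psi>\pi-b$, so that $|\cos\psi\cos a|\ge\cos^2b$. The variable $V$ is a coordinate of a uniform unit vector in $\mathbb R^{p+1}$, whence
$$P(|V|>\cos^2b/2)\le2e^{-p\cos^4b/8}.$$
Using $F'(s)\le\min(1/4,e^{-|s|})$ in (6.2), we get $D(a,\psi)<K_r\kappa(\psi)\cos b$. So (6.5) is positive in this case too, and any $v'=v_{a'}$ with $a<a'\le b$ will do.

*Consequence for losses.* Given $(y,r)$, $\alpha$ and $\|\beta\|$, a loss is a non-increasing function $\ell$ of $t=v^t\omega$. The laws of $v^t\omega$ and $v'^t\omega$ have no atoms. Replacing $v$ by $v'$ therefore lowers the integral of the loss by
$$\int_{]-1,1[}\{G(v',\arccos t)-G(v,\arccos t)\}\,d(-\ell)(t).$$
This is nonnegative, and positive unless $\ell$ is constant on $]-1,1[$. Integrating over $(y,r)$ gives $S(\alpha,\beta')<S(\alpha,\beta)$ for every non-degenerate loss for which both sides are finite.

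*The mass of $\nu$.* For $b\le b_0$, the bounds $re^{-cr}\le Cr^{-2}$ and $E_rr^{-2}=1/(p-2)$ give
$$2E_rK_r\le Cb/p. \tag{6.6}$$

For the arc, suppose that $D(a,\psi)\le\min\{D_1(a),D_2(\psi)\}$ on $[0,b]\times[0,\pi]$, where the sets $\{D_1>\lambda\}$ and $\{D_2>\lambda\}$ are intervals. Then $\{m>\lambda\}$ is contained in the sum of these two intervals. Integrating lengths over $\lambda>0$ yields
$$\int m(\tau)\,d\tau\le\int_0^bD_1(a)\,da+\int_0^\pi D_2(\psi)\,d\psi. \tag{6.7}$$

Take $D_2(\psi)=\kappa(\psi)rRb/4$. By (6.1) and $\sin\psi\le e^{-(\psi-\pi/2)^2/2}$,
$$\sum_yE_r\int_0^\pi D_2\le\frac{Rb}{2\sqrt{p-1}}.$$
In general we may take $D_1(a)=\kappa(\pi/2)rRa/4$, which gives
$$\sum_yE_r\int_0^bD_1=\frac{Rb^2}{4\sqrt{2\pi}}\le\frac{Rb^2}{10}.$$
If the true intercept is zero, Lemma 1 allows $D_1(a)=D(a,\pi/2)$, which gives $\Delta(b)$ instead. Under either condition in (2.2), the mass of $\nu$ is thus at most $\eta$. $\square$

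**Lemma 2.** *Let $0\le w\le1$ satisfy $H_0(w(X)\ge e^{-20})\ge0.95$, and put $\delta=\gamma-\gamma_0$. For $\varphi=\varphi_{BY}$,*
$$E_{H_0}\big[w(X)\{\varphi(Z^t\gamma;Y)-\varphi(Z^t\gamma_0;Y)\}\big]\ge c\min(\|\delta\|^2,1).$$
*For the ML loss, the same holds with $c\min(\|\delta\|^2,\|\delta\|)$ on the right.*

**Proof of Lemma 2.** Write $s=Z^t\gamma$ and $s_0=Z^t\gamma_0$. By (1.3), the conditional mean of the difference of losses is
$$\int_{s_0}^sg(t)\{F(t)-F(s_0)\}\,dt\ge0. \tag{6.8}$$
Choose $s_*$ with $P(|s_0|>s_*)\le0.05$. When $|s_0|\le s_*$, (6.8) is at least $c\min((s-s_0)^2,1)$.

We have $E(Z^t\delta)^2=\|\delta\|^2$ and $E(Z^t\delta)^4\le3\|\delta\|^4$. The Paley–Zygmund inequality gives $P(|Z^t\delta|\ge\|\delta\|/2)\ge3/16$. Hence the three events
$$|Z^t\delta|\ge\|\delta\|/2,\qquad |s_0|\le s_*,\qquad w(X)\ge e^{-20} \tag{6.9}$$
occur together with probability at least $0.08$. This proves the first bound, for both losses. The bound for ML follows by convexity in $\delta$. $\square$

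**Proof of Theorem 2.**

(a) For small $c$, the angle $b=c\min(\sqrt\varepsilon,\varepsilon\sqrt p)$ satisfies the first condition in (2.2). This gives the lower bound.

Observations retained by WBY have $\|z\|\le C\sqrt p$. The loss is bounded and 1-Lipschitz. Its weighted mean under $Q$ therefore changes by at most $C\min(1,\sqrt p\|\delta\|)$ between $\gamma_0$ and $\gamma$. By Lemma 2, $S(\gamma)\le S(\gamma_0)$ implies
$$c\min(\|\delta\|^2,1)\le C\eta\min(1,\sqrt p\,\|\delta\|).$$
For small $\varepsilon$ this forces $\|\delta\|\le C\min(\sqrt\varepsilon,\varepsilon\sqrt p)<R$. The continuous function $S$ thus has a minimum, which obeys this bound. It is a loss-based fit, and its angle is at most $\arcsin(\|\delta\|/R)$.

(b) By (2.1), $\Delta'(a)\ge ca$ on $[0,\pi/2]$. Put $b=\theta(\varepsilon)-C'/\sqrt p$. If $b\le0$, the lower bound is trivial. Otherwise $\eta-\Delta(b)\ge cC'b/\sqrt p$, and Theorem 1 applies once $C'$ is large enough.

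The maximum score objective is lower semicontinuous on the unit sphere, so it has a minimizer. Comparison with $\gamma_0$ shows that the misclassification probability of the minimizer under $H_0$ exceeds that of $\gamma_0$ by at most $\eta$.

For a unit vector $v$ at angle $a$, the function $t\mapsto H_0(Y=1\mid v^tX=t)-1/2$ is odd. It is increasing if $a<\pi/2$ and non-increasing otherwise. In the first case, every rule $1\{v^tx>t\}$ has excess error at least $\Delta(a)$. In the second case, and for constant rules, the error is at least $1/2$, so the excess is at least $\Delta(\pi/2)>\eta$. The minimizer therefore has a nonzero slope with angle at most $\theta(\varepsilon)$. It is a loss-based fit, since its objective is scale invariant and its loss is non-degenerate.

(c) Put $\Lambda=2R\,EF'(\alpha_0+RW)$. Gaussian integration by parts and $\|X\|/\sqrt p\to1$ give $E_{H_0}\omega=(1+o(1))\Lambda e/\sqrt p$. Setting $\omega=0$ at $x=0$, we have $\|E_Q\omega\|\le1$. The angle of $E_H\omega$ is thus at most
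$$\arcsin(\eta/\|E_{H_0}\omega\|)\sim\varepsilon\sqrt p/\Lambda.$$
With $\alpha=0$, this direction is a loss-based fit for the loss $-(2y-1)s/r$.

For the lower bound, let $b\sqrt p\to0$. Since $F'(s+t)\le e^{|t|}F'(s)$, we may use in (6.7)
$$D_2(\psi)=\kappa(\psi)\,rRb\,e^{2rRb}F'(\alpha_y+rR\cos\psi).$$
This function is log-concave in $\cos\psi$, so its upper level sets are intervals. Substitute $\psi=\pi/2-t/\sqrt p$. The factor $\sin^{p-1}\psi$ is bounded by $e^{-t^2/4}$, and $(r/\sqrt p)e^{2rRb}\to1$ in mean. It follows that
$$\sum_yE_r\int D_2=(1+o(1))\Lambda b/\sqrt p.$$
The other contributions to the mass, $Rb^2/10$ and (6.6), are $o(b/\sqrt p)$. For any fixed $0<\lambda<1$, the construction of Theorem 1 therefore works eventually with $b=\lambda\varepsilon\sqrt p/\Lambda$. $\square$

**Proof of Proposition 1.** In this proof, constants may also depend on $\varepsilon$ and $b$. Choose $b'\in\,]b,\pi/2[$ with $\Delta(b')<\eta$, and put $\tau=(\pi+b+b')/2$. Under $Q$, let $Y$ be uniform on $\{0,1\}$, and let $\xi=(2Y-1)X$ be $N(Lv_\tau,I)$ independently of $Y$. Then $\xi$ and $Y$ are also independent under $H$.

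*The unweighted objective.* At $\gamma=(\alpha,\lambda v)$, with $\lambda\ge0$ and $\|v\|=1$, it equals $J(\gamma)=E_H\ell(v^t\xi)$, where
$$\ell(t)=\tfrac12\{\varphi_{BY}(\alpha-\lambda t;0)+\varphi_{BY}(\alpha+\lambda t;1)\}.$$
This function is non-increasing and bounded uniformly in $\gamma$. By (1.3), $\ell(0)\ge\ell_0:=\varphi_{BY}(0;0)>0$.

Put $t_L=(L/2)\sin((b'-b)/2)$ and $\Omega=\ell(-t_L)-\ell(t_L)$. Let $a(v)\le b$. Under $Q$, the mean of $v^t\xi$ is at most $-2t_L$, while that of $v_{b'}^t\xi$ is $2t_L$. Under $H_0$, Lemma 1 gives
$$H_0(v^t\xi>t)-H_0(v_{b'}^t\xi>t)\le\Delta(b')\qquad\text{for all }t.$$
As $L\to\infty$, uniformly in $p$ and in such $\gamma$, we obtain
$$J(\gamma)-J(\alpha,\lambda v_{b'})\ge\{\varepsilon-(1-\varepsilon)\Delta(b')\}\,\Omega-o(1),\qquad J(\gamma)\ge\ell_0-\Omega-o(1).$$

For a small fixed $\lambda_0>0$, we also have $J(0,\lambda_0v_{b'})\le(1-\varepsilon/2)\ell_0+o(1)$, because the mean loss under $Q$ tends to zero. Use the first inequality when $\Omega\ge\varepsilon\ell_0/4$, and the other two otherwise. For a large $L$, now fixed, this gives
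$$J(\gamma)\ge\inf J+c\qquad\text{whenever }\beta=0\text{ or }a(\beta)\le b. \tag{6.10}$$

*The weights.* Under $H$, each unit projection of $X$ has density at most $1$ and second moment at most $1+L^2$. Hence $\|\mu\|\le C$ and the eigenvalues of $\Sigma$ lie in $[c,C]$. Write $d(x)=(x-\mu)^t\Sigma^{-1}(x-\mu)$.

For any $\gamma$, split $X=X_1+X_2$, where $X_1$ is the projection on a three-dimensional space containing $e$, $u$ and $\beta$. Then $X_2$ is standard normal on the orthogonal complement and independent of $(X_1,Y)$. Expanding the quadratic form gives $E|d(X)-d(X_2)|^2\le C$.

Up to an additive constant, $d(X_2)$ is a sum of $p-3$ independent terms $\lambda_jW_j^2+\mu_jW_j$, with $W_j$ standard normal, $c\le\lambda_j\le C$ and $|\mu_j|\le C$. By the Berry–Esseen theorem, its distribution function is within $C/\sqrt p$ of a normal one with standard deviation of order $\sqrt p$. The events $\{d(X)\le q\}$ and $\{d(X_2)\le q\}$ therefore differ with probability $o(1)$ as $p\to\infty$, uniformly in $\gamma$, $q$, $\mu$ and $\Sigma$. By independence, the weighted objective is, uniformly,
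$$H(d(X)\le q)\,J(\gamma)+o(1).$$

Finally, $d$ has mean $p$ on the selected part of the distribution, and $\operatorname{Var}_Hd(X)\le Cp$. By the Cauchy–Schwarz inequality, $E_Hd(X)\le p+C\sqrt p$. The normal approximation then gives $H(d(X)\le p)\ge c$ for large $p$. Together with (6.10), this proves the claim. $\square$

**Proof of Theorem 3.** The function $\Gamma(A)=\varepsilon(E_Qw_A-E_{H_0}w_A)$ is continuous on the compact set $\mathcal D$, so it has a minimizer $A$. For a unit vector $v$, put $h=x^tAx$, $q=(v^tx)^2$ and $A_t=(1-t)A+tvv^t$. For $0<t\le1/2$,
$$-1\le-he^{-h/2}\le(w_A-w_{A_t})/t\le q.$$
By minimality,
$$E_Q(w_A-w_{A_t})/t\le E_{H_0}(w_A-w_{A_t})/t\le1.$$
Letting $t\to0$, Fatou's lemma gives $E_Q[w_A(q-h)]\le1$. Since $w_Ah\le1$, we conclude that
$$E_Q[w_A(X)(v^tX)^2]\le2\qquad\text{for every unit vector }v.$$
Consequently $E_Q[w_A|Z^t\delta|]\le2\|\delta\|$.

Since $E_{H_0}h=1$, Markov's inequality shows that $w_A$ satisfies the assumption of Lemma 2. Both losses are 1-Lipschitz. Hence any $\gamma$ whose objective does not exceed that of $\gamma_0$ satisfies
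$$c\min(\|\delta\|^2,1)\le C\eta\min(1,\|\delta\|)\quad\text{for BY},\qquad c\min(\|\delta\|^2,\|\delta\|)\le2\eta\|\delta\|\quad\text{for ML}.$$
For small $\varepsilon$, both inequalities force $\|\delta\|\le C\varepsilon$. Existence follows by continuity. $\square$

In the rest of the Appendix, $P_n$ denotes the average over the $n$ good observations, $P$ the expectation under $H_0$, and $\varrho=\sqrt{(p+t)/n}$.

**Lemma 3.** *If $n\ge3$, $t\ge1$ and $(p+t)\log^2n\le n$, then with probability at least $1-Ce^{-t}$,*
$$\sup_{A\in\mathcal D}\|(P_n-P)\,w_Axx^t\|_{\rm op}+\sup_{A\in\mathcal D}\|P_n\,w_A\{F(z^t\gamma_0)-y\}z\|\le C\varrho.$$

**Proof of Lemma 3.** Take $1/4$-nets of the unit spheres, with at most $9^{p+1}$ points each. It suffices to bound $\Xi=\sup_A|(P_n-P)(fw_A)|$ for each $v$ in the nets, where $f=(v^tx)^2$ or $f=\{F(z^t\gamma_0)-y\}v^tz$. These variables have uniformly bounded subexponential norms.

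For a class whose envelope has bounded subexponential norm, Theorem 4 of Adamczak (2008) gives, with probability at least $1-4e^{-s}$,
$$\Xi\le2E\,\Xi+C\big(\sqrt{s/n}+s\log n/n\big).$$
We take $s=3(p+1)+t$ and use a union bound. It remains to bound $E\,\Xi$.

The map $h\mapsto e^{-h}$ is 1-Lipschitz on $[0,\infty[$. Symmetrization and the contraction inequality (Ledoux and Talagrand 1991, Theorem 4.12) give
$$E\,\Xi\le\frac C{\sqrt n}+C\,E\Big\|\frac1n\sum_{i=1}^n\epsilon_i|f_i|x_ix_i^t\Big\|_{\rm op},$$
where the $\epsilon_i$ are independent random signs.

The terms with $|f_i|>C\log n$ contribute at most $Cp/n$, by the Cauchy–Schwarz inequality. For the truncated variable $\bar f$, any unit vector $v'$ and $j\ge2$,
$$E|\bar f\,(x^tv')^2|^j\le C\,j!\,(C\log n)^{j-2}.$$
Bernstein's inequality and another net bound the remaining expectation by $C(\sqrt{p/n}+p\log n/n)\le C\varrho$. $\square$

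**Proof of Theorem 4.** Define $\Gamma$ by (4.1), with $H$ the empirical law of the retained observations. Along the segment from $A$ to $vv^t$, its initial derivative is $-\{\lambda-\operatorname{tr}(AM)\}$ and its second derivative is at most $K$. Each update thus lowers $\Gamma$ by at least $1/(2KN)$. Since $|\Gamma|\le1$, there are at most $4KN=O((n+k)^3)$ updates.

With probability at least $1-ne^{-2n}$, no good observation is discarded. We work on this event and on that of Lemma 3. Write $H=(1-\varepsilon)P_n+\varepsilon Q$, where now $0\le\varepsilon\le k/n$.

With $h$ and $q$ as in the proof of Theorem 3, the stopping rule says that $(H-P)[w_A(q-h)]\le N^{-1/2}$ for all unit vectors $v$. By Lemma 3, and since $A$ has trace one, $|(P_n-P)[w_A(q-h)]|\le C\varrho$. Therefore $\varepsilon E_Q[w_Aq]\le2\varepsilon+C\varrho$. Using $|v^tx|\le(1+q)/2$, we get
$$\varepsilon E_Q[w_A|Z^t\delta|]\le C(\varepsilon+\varrho)\|\delta\|. \tag{6.11}$$

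For a good observation, the ML loss at $\gamma$ minus that at $\gamma_0$ is the sum of $\{F(s_0)-y\}z^t\delta$ and the integral (6.8) with $g=1$. By Lemma 3, the weighted average of the first term is at least $-C\varrho\|\delta\|$.

For the second term we need empirical versions of the bounds for the events (6.9). With probability at least $1-Ce^{-t}$, the Vapnik–Chervonenkis inequality for complements of slabs shows that the frequencies of the first two events are within $C\varrho$ of their probabilities, uniformly in $\delta$. With the same probability $\|P_nxx^t\|_{\rm op}\le1+C\varrho$, so that $P_n(h>20)\le(1+C\varrho)/20$ for all $A\in\mathcal D$. For small $\varrho$, the proof of Lemma 2 therefore applies to $P_n$.

Combining these bounds with (6.11), the objective at $\gamma$ exceeds that at $\gamma_0$ by at least
$$c\min(\|\delta\|^2,\|\delta\|)-C(\varepsilon+\varrho)\|\delta\|.$$
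When $\varepsilon+\varrho$ is small, this is positive for $\|\delta\|>C'(\varepsilon+\varrho)$. The minimum thus exists and satisfies the stated bound. $\square$
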